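# A Simple Proof of the Unsupervised Speedup Learning Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A speedup learner uses practice problems to replace search with a fast problem solver. Tadepalli's theorem says that the algorithm Batch-Learn does this for serially decomposable domains without being given solutions or a feature ordering. In this paper, we give a short and complete proof that does not count macro-tables. It rests on one observation: along a fixed feature ordering, a problem that the current table fails to solve either fills a vacant cell or eliminates the ordering. Our sample size is twice the one in the original proof sketch. We show by an example that the original size is insufficient.

## Introduction

A table of macro-operators lets a problem solver reach its goal one feature at a time, without search. Theorem 4 of [Tadepalli 1992] states that such a table, together with the order of its features, can be learned from polynomially many random unsolved problems.

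The published proof sketch classifies the inaccurate tables, counts them, and applies the usual bound for a finite hypothesis space. The count describes a table by its ordering and its set of vacant cells. This description is incomplete. The algorithm can return an ordering for which the domain is not decomposable, and the behavior of the macros in the filled cells then depends on the sample.

In this paper we drop both the classification and the count. We fix an ordering and follow its table as the problems arrive. The table only grows, and it has few cells, so it is unlikely to survive for long while remaining inaccurate. The argument treats correct and incorrect orderings alike, leaves the algorithm unchanged, and invokes no earlier theorem.

## Previous Work

Macro-tables and serial decomposability are due to Korf, as is the observation that decomposability lets a macro found for one state be reused in another [Korf 1985]. We repeat his argument where we need it.

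Tadepalli's sketch follows the Occam's razor argument of [Blumer et al. 1987], and we know of no other published proof of the theorem. A related result in [Tadepalli & Natarajan 1996] concerns learning from solved problems with a fixed ordering and a target table. There the learned tables are subtables of the target, so counting sets of cells is enough.

Our probabilistic step belongs to the theory of mistake bounds [Littlestone 1988], whose relevance to learning control rules was noted by Tadepalli and Natarajan. Learners with shrinking error regions are studied in [Hanneke 2016]. The closest statement is a lemma of [Zhang, Yang & Wang 2026, Appendix B.3], which bounds the final error of a learner with nested error sets and boundedly many mistakes. Halving a weight at each mistake is familiar from [Littlestone & Warmuth 1994]. We claim no new inequality. Our contribution is to observe that each branch of the batch algorithm is such a learner, and that this makes the counting unnecessary.

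## PAC Speedup Learning Framework

We use the model of [Tadepalli 1992]. A *domain* consists of states (also called problems), a goal, and operators. The subgoal tests and the operators are polynomial-time procedures, and the operators preserve problem size. An inapplicable operator leads to a dead state, which does not count as a problem. A problem is *solvable* if some operator sequence takes it to the goal. The *diameter* $d$ is the largest length of a shortest solution among the solvable problems of size $n$. A *meta-domain* is a set of domains.

**Definition 1** *An algorithm is a* learning algorithm *for a meta-domain $Z$ if the following hold for every $D\in Z$ and every distribution $P$ on its solvable problems of size $n$.*

1. *It receives the specification of $D$, the size $n$, and parameters $\epsilon,\delta\in(0,1)$, and may draw independent problems from $P$.*
2. *Its number of draws and its space are polynomial in $n$, $d$, $1/\epsilon$, $1/\delta$, and the input length.*
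3. *With probability at least $1-\delta$, it returns a problem solver that fails on a set of $P$-probability at most $\epsilon$.*
4. *One polynomial in $n$, $d$, $1/\epsilon$, and $1/\delta$ bounds the running time of every solver it returns.*

The running time of the learner is unrestricted.

## Serial Decomposability and Macro-tables

As in the original theorem, a state $s$ of size $n$ is a vector of $n$ features, and there is a single goal state. We write $s(f)$ for the value of feature $f$.

A domain is *serially decomposable* for an ordering $F=(F_1,\ldots,F_n)$ if, for each $i$, every operator takes states that agree on $F_1,\ldots,F_i$ to states that again agree on these features. As the reuse of macros requires, inapplicability counts as an effect: the dead state has a special value in every feature.

**Definition 2** *A meta-domain satisfies the* serial decomposability bias *if each of its domains is serially decomposable for some ordering, and every problem reachable from a solvable problem is solvable.*

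A *macro* is a sequence of operators, possibly of length zero. It *achieves* a set of features from $s$ if applying it to $s$ leaves these features at their goal values.

A *table* $M$ for an ordering $F$ has a cell $(j,i)$ for each $i$ and each value $j$ of $F_i$. Each cell is vacant or holds a macro, and $|M|$ is the number of filled cells. The table defines a problem solver: for $i=1,\ldots,n$, apply to the current state $s$ the macro in cell $(s(F_i),i)$. The table *solves* a problem if this process meets no vacant cell and ends at the goal. Filling vacant cells therefore never turns a solved problem into an unsolved one.

## Batch Learning of Macro-tables

Table 1 restates Tadepalli's algorithm. It is first called with $i=1$ and the sample problems, listed in the order drawn. The routine ID-DFS$(s,A)$ is a deterministic iterative-deepening search for a shortest macro that achieves the features $A$ from $s$.

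```
Procedure Batch-Learn (states s_1..s_m, level i,
                       features F_1..F_{i-1}, table M)
If i > n, return (F, M).
Give each unused feature f a vacant column C_f.
For t := 1 to m, and each unused f not yet rejected:
    Let j := s_t(f) and A := {F_1, ..., F_{i-1}, f}.
    If C_f(j) is vacant, set C_f(j) := ID-DFS(s_t, A).
    Else if C_f(j) does not achieve A from s_t, reject f.
For each unused f that was not rejected:
    Call level i+1 with F_i := f, with C_f as column i,
      and with each s_t advanced by the macro C_f(s_t(f)).
    If that call succeeds, return its result.
Return Fail.
```

Table 1: Tadepalli's Algorithm

The *branch* of an ordering $F$ is the same computation with $F_i$ as the only candidate at each level $i$. It *survives* if no feature is rejected. Different candidates do not affect one another, and the backtracking is exhaustive. Hence Batch-Learn returns the table of a surviving branch whenever there is one.

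### Example: A Two-Feature Domain

Let the states be $\langle a,b\rangle$ with $a,b\in\{0,\ldots,7\}$, and let the goal be $\langle0,0\rangle$. For $c=0,\ldots,7$, the operator $o_c$ sends all states with $a=c$ to the goal and leaves the others unchanged. Every state is solvable. The domain is serially decomposable for the ordering $(a,b)$, but not for $(b,a)$.

Consider the branch of $(b,a)$. The problem $\langle1,5\rangle$ puts $o_1$ in the cell for $b=5$, and the zero-length macro in the cell for $a=0$. This table fails on both $\langle3,6\rangle$ and $\langle2,5\rangle$. Appending the former to the sample fills the cell for $b=6$. Appending the latter eliminates the branch. Our proof uses the fact that a failure always has one of these two effects. •

We now prove the main theorem.

**Theorem 3 (Tadepalli)** *Let $Z$ satisfy the serial decomposability bias, and let every feature in its domains have at most $h=h(n)$ values, where $h$ is a polynomial. Then Batch-Learn is a learning algorithm for $Z$. It suffices to draw*

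$$m=\left\lceil \frac{2}{\epsilon}\Big(n\ln n+nh\ln 2+\ln\frac1\delta\Big)\right\rceil$$

*problems.*

**Proof:** *Output and resources.* Each state passed to ID-DFS is reachable from a sample problem, so it has a solution of length at most $d$. A solution achieves every feature, so the search returns a macro of length at most $d$. The learned solver thus applies at most $nd$ operators. The learner stores $m$ states and $O(nh)$ macros at each of $n+1$ levels, and a search stack of depth $d$. This gives the required space and time bounds.

In the branch of an ordering for which the domain is decomposable, two states that meet the same cell $(j,i)$ agree on $F_1,\ldots,F_i$. The macro found for the first therefore works for the second. This branch survives, so a table is returned.

*Accuracy.* Call a table *bad* if it fails on a set of probability greater than $\epsilon$. Fix any ordering $F$. Let $M_t$ be the table that its branch builds from the first $t$ problems $x_1,\ldots,x_t$, undefined if the branch does not survive on them. The table $M_0$ is entirely vacant.

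At each level, $x_t$ is handled last and no entry is overwritten. Its presence therefore changes nothing for the earlier problems. If the branch survives, it takes $x_t$ to the goal using the stored macros. Hence

$$\text{if $M_t$ is defined, then so is $M_{t-1}$, and $M_t$ extends $M_{t-1}$ and solves $x_t$.}\tag{1}$$

Define the weight

$$w_t=\begin{cases}2^{\,nh-|M_t|}&\text{if $M_t$ is defined and bad,}\\ 0&\text{otherwise.}\end{cases}$$

A subtable of a bad table is bad, so (1) gives $w_t\le w_{t-1}$. If $M_{t-1}$ fails on $x_t$, then by (1) the table $M_t$ is undefined or has a new entry, so $w_t\le w_{t-1}/2$. Given any $x_1,\ldots,x_{t-1}$ with $w_{t-1}>0$, such a failure has probability greater than $\epsilon$. Therefore

$$\mathbb E[w_t]\le(1-\epsilon/2)\,\mathbb E[w_{t-1}].$$

We have $w_0\le2^{nh}$, and every nonzero weight is at least $1$ because a table has at most $nh$ cells. It follows that

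$$\Pr[M_m\text{ is defined and bad}]\le\mathbb E[w_m]\le2^{nh}e^{-\epsilon m/2}.$$

The returned table is $M_m$ for one of the $n!$ orderings. It is therefore bad with probability at most $n!\,2^{nh}e^{-\epsilon m/2}\le\delta$. •

## Validity of the Published Sample Size

The original theorem asserts only a polynomial sample size, but its sketch claims that any

$$m>\frac1\epsilon\Big(n\ln n+nh\ln2+\ln\frac1\delta\Big)\tag{2}$$

suffices. The next result shows that our factor of 2 cannot be replaced by 1. It is not needed for Theorem 3.

**Proposition 4** *In the two-feature domain, let Batch-Learn try $b$ before $a$. There are $P$, $\epsilon$, $\delta$, and an $m$ satisfying (2) for which it returns a bad table with probability greater than $3\delta$.*

**Proof:** Here $n=2$ and $h=8$. Put $L=49\ln14$ and $\delta=2^{18}e^{-L}$, so that $m=\lfloor L/\epsilon\rfloor+1$ satisfies (2). For small $\epsilon$, give probability $p=(\epsilon+\epsilon^2)/49$ to each of the 56 states with $b\ne0$, and the remaining probability to the goal.

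Choose a set $X$ of seven states, one for each nonzero value of $b$. There are $8^7=2^{21}$ choices. Let $E_X$ be the event that the set of non-goal problems in the sample is exactly $X$. These events are disjoint.

On $E_X$, the branch of $(b,a)$ survives and its table is returned. This table fails on the other 49 states with $b\neq0$, since the first column leaves them unchanged and the second holds only the zero-length macro. As $49p>\epsilon$, the table is bad.

The event $E_X$ occurs when these 49 states are avoided and no member of $X$ is missed, so

$$\Pr[E_X]\ge(1-49p)^m-7(1-50p)^m.$$

As $\epsilon\to0$ we have $49pm\to L$, and the right side tends to

$$e^{-L}\big(1-7e^{-L/49}\big)=e^{-L}/2=2^{-19}\delta.$$

Summing over $X$ gives a lower bound that tends to $4\delta$. •

The example also locates the error in the published count. The algorithm can return $2^{21}$ different bad tables, whereas the sketch allows only $n!\,2^{nh}=2^{17}$.

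## Discussion

There are two standard ways to repair the counting argument, and both need more than the proof above. The first counts all tables whose macros have length at most $d$. The resulting sample size depends on $d$, which the learner is not given, so this route needs an additional procedure for deciding how many problems to draw.

The second is sample compression [Littlestone & Warmuth 1986]. Put $k=nh$, and record the ordering and, for each filled cell, the index of the problem that filled it. There are at most $n!(m+1)^k$ records. A record and the problems it names determine the table, column by column. For a fixed record, the unnamed problems are independent of this table, and a returned table solves all of them. A bad output thus has probability at most $n!(m+1)^k(1-\epsilon)^{m-k}$. Since $\ln(m+1)\le\sqrt m$, this is at most $\delta$ when

$$m\ge(2k/\epsilon)^2+(2/\epsilon)\big(k+n\ln n+\ln(1/\delta)\big).$$

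This argument also covers implementations that rearrange the sample before scanning it. However, it needs an encoding, a reconstruction, and a count that grows with $m$.

Our proof replaces these steps with observation (1) and one inequality between expectations. It also shows where the hypotheses are used. Decomposability ensures that some branch survives, and closure of the solvable problems ensures that the searches end with short macros. Accuracy depends only on the number of cells, the number of orderings, and the fact that entries are never overwritten.

## Conclusions

We gave a self-contained proof that Batch-Learn learns macro-tables and feature orderings under the hypotheses of Tadepalli's theorem. Along each ordering, the batch algorithm is an incremental learner whose table only grows, and a single weight bounds the probability that it ends with a bad table. The sample size has the order originally claimed. The originally claimed constant is too small, and doubling it suffices.
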